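# Interaction Order: A Sharp Limit on Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder whose latent slots interact through low-degree polynomials renders unseen combinations of concepts correctly once it is disentangled. Is this restriction an artifact of current proofs? We show that it is not. We consider every linear class of decoders that contains the additive functions and is invariant under slot-wise affine changes of coordinates. For each such class, the worst-case ratio of out-of-domain to in-domain error is $e^{\Theta(n)}$, where $n$ is its interaction order in the sense of Brady et al. (2025). If the class is closed, it guarantees compositional generalization exactly when $n$ is finite. With known latents, the ratio is governed by a different quantity, which can equal $1$ while $n=\infty$. Thus a class can extrapolate stably under supervision and still fail with a perfectly disentangled learned representation. We also determine which closed classes give a guarantee for all finite-order generators, and which give one for at least one generator. In the latter classes, generic generators with enough outputs are both disentangled and extrapolated.

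## 1 Introduction

Training data contain few of the possible combinations of concepts. To represent the others, a model must separate the concepts into *slots* and then decode new combinations of slot values correctly. The second step requires a restriction on the decoder, and one would like this restriction to be as mild as possible.

The known restrictions have become steadily milder. Slots were first required to control disjoint pixels (Brady et al., 2023; Wiedemer et al., 2024) or to combine additively (Lachapelle et al., 2023). Brady et al. (2025) then allowed interactions of order $n$, meaning polynomial cross-terms of degree $n$. They proved guarantees for $n\le2$ and conjectured them for all $n$. Brady et al. (2026) describe these functions as the largest class known to generalize compositionally. The class omits simple effects such as a colour multiplying an arbitrary function of position. How much larger can it be made?

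We answer this question for all *interaction classes*: linear spaces of decoders that leave individual slots unrestricted and have no preferred affine coordinates within a slot (§3). The answer involves two numbers. The *interaction order* $n$ is the highest order of a non-zero cross derivative. The *mutual order* $s$ is the highest order to which two slots can be differentiated simultaneously.

**Lower Bounds.** Every interaction class amplifies in-domain error by $e^{\Theta(n)}$ with learned latents and by $e^{\Theta(s)}$ with known latents (Thm. 4.2). The first lower bound extends to nonlinear architectures built from any module of infinite order (Cor. 5.1).

**Classification.** A closed class generalizes compositionally for all its generators if and only if $n<\infty$, and for at least one generator if and only if $s<\infty$ (Thm. 4.3). If the class treats slots symmetrically, any step beyond finite order already breaks the guarantee for a generator with a single bilinear term.

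**Beyond Finite Order.** The remaining room can be used in full. Whenever $s<\infty$, an explicit generic rank condition gives both disentanglement and compositional generalization (Thm. 4.5).

**Notation.** All functions are $C^\infty$. Limits of functions are locally uniform, together with all derivatives. We write $z_k$ for slot $k$, $z_{k,i}$ for its coordinates and $z_{-k}$ for the other slots. The $e_k$ are the unit vectors of $\mathbb N_0^K$, which is ordered entrywise.

## 2 Background

We use the setting of Brady et al. (2025). Latents $z=(z_1,\dots,z_K)\in\mathbb R^{d_z}$ consist of $K\ge2$ slots $z_k\in\mathbb R^{m_k}$. The training support $\mathcal Z_{\rm supp}$ is compact and convex, with non-empty interior $\Omega$. It therefore meets all of their support conditions. Let $\mathcal Z_k$ and $\Omega_k$ be the projections onto slot $k$. The Cartesian-product extensions are $\mathcal Z_{\rm CPE}=\prod_k\mathcal Z_k$ and $\Omega_{\rm CPE}=\prod_k\Omega_k$.

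We fix a test point $z^*\in\Omega_{\rm CPE}$ in which every pair of slot values is new. That is, for all $k\neq l$, the point $(z_k^*,z_l^*)$ lies outside the projection $S_{kl}$ of $\mathcal Z_{\rm supp}$ onto slots $k,l$. For $K=2$, such a point exists whenever the support is not a product. For any $K$, one may take the unit ball and $\|z_k^*\|=0.9$.

A *generator* is a map $f:\mathbb R^{d_z}\to\mathbb R^{d_x}$ that is an injective immersion on $\mathcal Z_{\rm CPE}$. A *model* is any map $\hat f:\mathbb R^{d_z}\to\mathbb R^{d_x}$. A *slot-wise map* has the form $h(z)=(h_1(z_{\pi(1)}),\dots,h_K(z_{\pi(K)}))$, where $\pi$ is a permutation and $h_k$ is a diffeomorphism from $\Omega_{\pi(k)}$ onto an open subset of $\mathbb R^{m_k}$. It describes the representation computed by the encoder.

**Definition 2.1 (Disentanglement and compositional generalization).** A model $\hat f$ *disentangles* $f$ through a slot-wise map $h$ if $\hat f\circ h=f$ on $\Omega$. It *generalizes compositionally* if this identity also holds on $\Omega_{\rm CPE}$.

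For $n\ge1$, a function has *at most $n$th order interactions* if every derivative of order $n+1$ that involves two different slots vanishes. These functions form the space $\mathcal F_n$ of sums of an additive function $\sum_k\phi_k(z_k)$ and a polynomial of degree at most $n$ (Brady et al., 2025, Thm. C.2).

**Guarantees with Learned Latents.** Brady et al. (2025, Thm. 4.4) prove that disentanglement implies compositional generalization within $\mathcal F_n$ for $n\le2$. Matthes et al. (2025) extend the disentanglement result to every finite order. These works give sufficient conditions, and leave open whether finite order is needed.

**Guarantees with Known Latents.** Dong and Ma (2023), Wiedemer et al. (2023) and Šola et al. (2026) study extrapolation when the inputs are observed, so that $h=\mathrm{id}$. It is tempting to combine such results with a disentanglement theorem. We will see that this can fail.

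## 3 Interaction Classes

To show that no better class exists, we need to say which classes compete.

**Definition 3.1 (Interaction class).** An *interaction class* is a linear space $V\subseteq C^\infty(\mathbb R^{d_z})$ such that

1. $V$ contains all additive functions;
2. $\phi\circ A\in V$ whenever $\phi\in V$ and $A$ acts on each slot by an invertible affine map.

It is *closed* if it contains its limits. A generator or model is *in $V$* if each output coordinate belongs to $V$.

The first condition says that only interactions are constrained. The second asks for invariance under shifts and under the changes of basis that Brady et al. (2025) call equivalent generators. Linearity holds for a decoder with a linear read-out of unrestricted width. Classes defined by linear equations on derivatives are closed.

The *type* of a multi-index $\alpha$ is the vector $\tau(\alpha)\in\mathbb N_0^K$ that counts its derivatives in each slot. Put
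$$\Lambda(V)=\{\tau(\alpha): D^\alpha\phi\not\equiv0\text{ for some }\phi\in V\}.$$
This set is downward closed and contains the coordinate axes. Call a type *mixed* if it has at least two non-zero entries.

**Definition 3.2 (Orders).** The *interaction order* and the *mutual order* of $V$ are
$$n(V)=\sup\big(\{1\}\cup\{|a|:a\in\Lambda(V)\text{ mixed}\}\big),\qquad s(V)=\sup_{a\in\Lambda(V),\ k\ne l}\min(a_k,a_l).$$
Write $k\to l$ if $k\ne l$ and $te_k+e_l\in\Lambda(V)$ for all $t$. The class is *one-sided* if no pair has both $k\to l$ and $l\to k$.

Thus $n(V)$ is the least $n$ with $V\subseteq\mathcal F_n$. It is infinite exactly when some $k\to l$ holds. For two scalar slots $x,y$ and arbitrary functions $g,\tilde g$, we have the following closed classes.

| Interaction terms | $n(V)$ | $s(V)$ | One-sided |
|---|---|---|---|
| polynomials of degree $\le n$ | $n$ | $\lfloor n/2\rfloor$ | yes |
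| $g(x)\,y$ | $\infty$ | $1$ | yes |
| $g(x)\,y+x\,\tilde g(y)$ | $\infty$ | $1$ | no |
| $g(x,y)$ | $\infty$ | $\infty$ | no |

The middle rows are varying-coefficient models (Hastie and Tibshirani, 1993). They include a colour $y$ multiplying a mask $g(x)$.

The types determine a class up to closure. The next statement is a slot-wise version of the description of translation- and dilation-invariant spaces by Pinkus (1996), and is proved in Appx. A.

**Proposition 3.3.** *The closure of an interaction class $V$ is $\{\phi: D^\alpha\phi\equiv0\text{ whenever }\tau(\alpha)\notin\Lambda(V)\}$.*

## 4 Theoretical Results

### 4.1 Error Amplification

**Definition 4.1 (Amplification).** Let $\kappa(V)$ be the least constant such that
$$\|f(z^*)-\hat f(h(z^*))\|\le\kappa(V)\sup_{z\in\mathcal Z_{\rm supp}}\|f(z)-\hat f(h(z))\|$$
for all generators $f$ and models $\hat f$ in $V$, and all slot-wise diffeomorphisms $h$ of $\mathbb R^{d_z}$ with $h$ and $h^{-1}$ 2-Lipschitz. Define $\kappa_{\rm id}(V)$ in the same way with $h=\mathrm{id}$. The value is $\infty$ if no finite constant works.

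**Theorem 4.2 (Amplification is exponential in the order).** *There are $c,C>0$, depending only on $\mathcal Z_{\rm supp}$ and $z^*$, such that every interaction class satisfies*
$$C^{-1}e^{c\,n(V)}\le\kappa(V)\le e^{C\,n(V)},\qquad C^{-1}e^{c\,s(V)}\le\kappa_{\rm id}(V)\le e^{C(s(V)+1)}.$$
*Infinite orders are included. The lower bounds hold with $d_x=d_z+1$, for $f$ and $\hat f$ that are diffeomorphisms from $\mathbb R^{d_z}$ onto their images.*

The proof is in Appx. B. The class need not be closed.

**Intuition.** Consider a term $\mu(x)\,y$. A model that encodes $y$ as $y+\nu(y)$ is perfectly disentangled, but makes the error $\mu(x)\nu(y)$. Concentrate $\nu$ near $y^*$ and $\mu$ near $x^*$. The error is then large at the test point and small on the data. The encoder supplies $\nu$ for free, so the class only has to supply $\mu$. Any class of order $n$ supplies polynomials $\mu$ of degree proportional to $n$, and these can concentrate exponentially well. With known latents, the class has to supply both factors, which is why $s$ replaces $n$.

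### 4.2 Compositional Generalization

We now assume zero in-domain error. Call a generator $f$ in $V$ *safe* if every model in $V$ that disentangles $f$ generalizes compositionally.

**Theorem 4.3 (Classification).** *Let $V$ be a closed interaction class.*

1. *All generators in $V$ are safe if and only if $n(V)<\infty$.*
2. *All generators in $V$ of finite interaction order are safe if and only if $V$ is one-sided.*
3. *Some generator in $V$ is safe if and only if $s(V)<\infty$.*

*The counterexamples in parts 1 and 2 have $d_x=d_z+1$. Their generators and models are diffeomorphisms from $\mathbb R^{d_z}$ onto their images, and $f(z^*)$ lies outside the range of the model. In part 2 the generator is $f(z)=(z,\,z_{k,1}z_{l,1})$ for some $k\neq l$.*

The proof is in Appx. C. The table in §3 shows that the three conditions are distinct.

Object-centric classes are invariant under permutations of the slots, so $k\to l$ implies $l\to k$. For these classes the first two conditions coincide. Hence a symmetric closed class either lies in some $\mathcal F_n$, or fails on a generator from $\mathcal F_2$.

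**Intuition.** For part 2, let the model encode $x$ as $\hat x=x+\mu(x)$ and $y$ as $\hat y=y+\nu(y)$. Then
$$\hat x\,y+x\,\hat y-\hat x\,\hat y=xy-\mu(x)\nu(y).$$
In the model's coordinates, each term on the left is linear in one slot. The right side equals $xy$ on all of the data if $\mu$ and $\nu$ are bumps at a pair of values never seen together.

### 4.3 Disentanglement

Part 3 of Thm. 4.3 leaves room for guarantees at infinite order, under a condition on the generator. Let $s(V)<\infty$. The set $\mathbb N_0^K\setminus\Lambda(V)$ is non-empty and has finitely many minimal elements, by Dickson's lemma. Let $r$ be their largest total degree, and put
$$I=\{\alpha:1\le|\alpha|\le r,\ \tau(\alpha)\in\Lambda(V)\}.$$

**Definition 4.4.** A generator $f$ is *sufficiently nonlinear for $V$* if the vectors $(D^\alpha f(z))_{\alpha\in I}$ are linearly independent at each $z\in\mathcal Z_{\rm supp}$.

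For the additive class, this is the condition of Lachapelle et al. (2023).

**Theorem 4.5 (Guarantees at finite mutual order).** *Let $V$ be a closed interaction class with $s(V)<\infty$, and let $f$ be a sufficiently nonlinear generator in $V$. Suppose $\hat f$ is a model in $V$ and $h:\Omega\to\mathbb R^{d_z}$ is any smooth map with $\hat f\circ h=f$. Then $h$ extends to a slot-wise map, and $\hat f\circ h=f$ on $\Omega_{\rm CPE}$.*

*If $d_x\ge|I|+d_z$, sufficiently nonlinear generators are open and dense among the generators in $V$.*

The proof is in Appx. D.

**Intuition.** The rank condition forces the change of coordinates $h$ to respect the whole class $V$. Testing it on rapidly growing functions of one slot shows that it cannot mix slots. It must also be affine in every slot where a nonlinear change would leave $V$. This removes the bump $\nu$ used by the counterexamples.

### 4.4 Relation to Prior Results

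The "if" direction of Thm. 4.3(1) is the statement that Brady et al. (2025) prove for $n\le2$ and Brady et al. (2026) use for general $n$. We include a proof, but our main contribution is the converse: no closed interaction class outside the $\mathcal F_n$ admits their guarantee. Thm. 4.2 shows that the guarantee also deteriorates exponentially in $n$, however the class is chosen. Thm. 4.5 reaches infinite order, which the derivative conditions of Matthes et al. (2025) exclude, and by Thm. 4.3(3) its hypothesis $s(V)<\infty$ cannot be weakened.

## 5 Consequences for Decoder Architectures

A network of fixed width is not a linear space, but the lower bound still applies. For a smooth *module* $\phi:\mathbb R^{d_z}\to\mathbb R$, let $\mathcal N_H(\phi)$ be the set of functions
$$\sum_{k=1}^K\phi_k(z_k)+\sum_{i=1}^Hc_i\,\phi(A_iz),$$
with arbitrary $\phi_k$, real $c_i$, and $A_i$ as in Defn. 3.1. Defn. 4.1 applies to this set unchanged.

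**Corollary 5.1.** *If $\phi$ lies in no $\mathcal F_n$, then $\kappa(\mathcal N_H(\phi))\ge C^{-1}e^{cH}$ for all $H\geq1$. The constants depend only on $\mathcal Z_{\rm supp}$ and $z^*$.*

Examples are a hidden unit $\sigma(z_{1,1}+z_{2,1})$ with smooth non-polynomial $\sigma$, and the attention head $\sum_ke^{z_{k,1}}z_{k,2}/\sum_ke^{z_{k,1}}$. The maps $A_i$ give each head its own projections for each slot, whereas the decoder of Brady et al. (2025) shares them across slots. So no choice of module avoids the trade-off: it either has finite order, or amplification grows exponentially with the width.

## 6 Conclusion

Among interaction classes, interaction order determines whether compositional generalization can be guaranteed for all generators and how much error is amplified. Further progress must therefore restrict the generator, as Thm. 4.5 does, or leave this family of classes. Constraints on rank or weight norms are natural candidates, and our lower bounds do not cover them.

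# Appendices

Throughout, $\Lambda=\Lambda(V)$. When a pair $k\ne l$ is fixed, we write $x=z_k$ and $y=z_l$, with first coordinates $x_1$ and $y_1$.

## A Characterization of Interaction Classes

**Proof of Proposition 3.3.** The displayed space is closed and contains $V$, so it contains the closure $\overline V$.

For the reverse inclusion, note that $\overline V$ is also invariant under singular slot-wise affine maps, since these are limits of invertible ones. Let $\tau(\beta)\in\Lambda$. Choose $\phi\in V$, $z^0$ and $\alpha$ with $\tau(\alpha)=\tau(\beta)$ and $D^\alpha\phi(z^0)\ne0$. List the coordinate directions of $\alpha$, with multiplicity, as $v_1,\dots,v_m$. List the variables of the monomial $z^\beta$ as $\lambda_1(z),\dots,\lambda_m(z)$, so that $v_j$ and $\lambda_j$ belong to the same slot. For every $t\in\mathbb R^m$, the function
$$z\mapsto\phi\Big(z^0+\sum_jt_j\lambda_j(z)v_j\Big)$$
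lies in $\overline V$. Its derivatives in $t$ are limits of difference quotients, so they also lie in $\overline V$. Applying $\partial_{t_1}\cdots\partial_{t_m}$ at $t=0$ gives $D^\alpha\phi(z^0)\,z^\beta$. Hence $\overline V$ contains every monomial with type in $\Lambda$.

Now let $\phi$ lie in the displayed space. Its tensor-product Bernstein polynomials on a cube converge to it there, with all derivatives. The $\alpha$th derivative of such a polynomial is a combination of $\alpha$th finite differences of $\phi$, and these vanish if $\tau(\alpha)\notin\Lambda$. So the polynomials contain only monomials with types in $\Lambda$. Letting the cube grow gives $\phi\in\overline V$. ∎

## B Amplification Proofs

### B.1 Lower Bounds

The next lemma turns scalar examples into generators and models.

**Lemma B.1.** *Let $\psi,\hat\psi\in V$, and let $h$ be a slot-wise diffeomorphism of $\mathbb R^{d_z}$ with $\pi=\mathrm{id}$. Then*
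$$f(z)=(z,\psi(z)),\qquad\hat f(w)=(h^{-1}(w),\hat\psi(w))$$
*are in $V$ and are diffeomorphisms onto their images. Moreover $f-\hat f\circ h=(0,\psi-\hat\psi\circ h)$. If this is non-zero at $z^*$, then $f(z^*)$ is outside the range of $\hat f$.*

*Proof.* The coordinates of $z$ and $h^{-1}$ are additive, and the first $d_z$ outputs determine the input smoothly. In particular, $\hat f(w)=f(z^*)$ forces $w=h(z^*)$. ∎

**Lemma B.2.** *There is $\rho\in(0,1)$ such that, for all $k\ne l$ and $t\ge1$, there are an affine function $\ell$, a polynomial $p$ of degree at most $t$, and an $h$ as in Defn. 4.1, for which $\psi=p(\ell(x))\,y_1$ satisfies*
$$\sup_{\mathcal Z_{\rm supp}}|\psi\circ h-\psi|\le\rho^{\lfloor t/2\rfloor}\,|(\psi\circ h-\psi)(z^*)|,\qquad(\psi\circ h-\psi)(z^*)\neq0.$$

*Proof.* The set $S_{kl}$ is compact and convex and misses $(x^*,y^*)$. So there are $\xi,\zeta$ with $\xi\cdot(x-x^*)+\zeta\cdot(y-y^*)\ge1$ on $S_{kl}$. Choose $\eta>0$ with $\eta\|\zeta\|\le\frac12$. Then $\xi\cdot(x-x^*)\ge\frac12$ whenever $(x,y)\in S_{kl}$ and $\|y-y^*\|\le\eta$.

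Choose $R\ge1$ such that $\ell(x)=\xi\cdot(x-x^*)/R$ has $|\ell|\le1$ on $\mathcal Z_k$. Put $p(\ell)=(1-\ell^2)^{\lfloor t/2\rfloor}$.

Let $\nu$ be a smooth $\frac12$-Lipschitz function supported in $\|y-y^*\|\le\eta$, with $0\le\nu\le\nu(y^*)$ and $\nu(y^*)>0$. Let $h$ add $\nu(y)$ to $y_1$ and fix all other coordinates. Then $h$ is a diffeomorphism, both $h$ and $h^{-1}$ are 2-Lipschitz, and
$$\psi\circ h-\psi=p(\ell(x))\,\nu(y).$$
This equals $\nu(y^*)$ at $z^*$. On $\mathcal Z_{\rm supp}$ its absolute value is at most $(1-\frac1{4R^2})^{\lfloor t/2\rfloor}\nu(y^*)$. Take for $\rho$ the largest value of $1-\frac1{4R^2}$ over the pairs $(k,l)$. ∎

**Proof of the lower bounds in Theorem 4.2.** Taking $\psi=1$, $\hat\psi=0$ and $h=\mathrm{id}$ in Lemma B.1 shows $\kappa\ge\kappa_{\rm id}\ge1$. This handles $n(V)=1$ and $s(V)=0$.

Let $a\in\Lambda$ be mixed, with largest entry $t=a_k\ge|a|/K$. Then $te_k+e_l\in\Lambda$ for some $l\ne k$. By Prop. 3.3, the function $\psi$ of Lemma B.2 is a limit of functions $\psi_j\in V$. Apply Lemma B.1 with $\psi_j$ in both roles and let $j\to\infty$. This gives $\kappa(V)\ge\rho^{-\lfloor t/2\rfloor}$. Taking the supremum over $a$ proves the first lower bound.

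Next let $te_k+te_l\in\Lambda$. Choose $R$ larger than the diameter of $\mathcal Z_{\rm CPE}$, and put
$$\psi=\big(1-\|(x,y)-(x^*,y^*)\|^2/R^2\big)^{\lfloor t/2\rfloor}\in\overline V.$$
This equals $1$ at $z^*$. On the support it lies between $0$ and $(1-\gamma^2/R^2)^{\lfloor t/2\rfloor}$, where $\gamma>0$ is the distance from $(x^*,y^*)$ to $S_{kl}$. Approximate $\psi$ from $V$, and apply Lemma B.1 with $\hat\psi=0$ and $h=\mathrm{id}$. Taking the supremum over $t$ proves the second lower bound. ∎

### B.2 Upper Bounds

Write $\Delta_vu(z)=u(z+v)-u(z)$.

**Lemma B.3.** *Let $u$ be a real function, $N\ge1$, $d\ge0$, and $h$ as in Defn. 4.1 with $\pi=\mathrm{id}$. Suppose that for every $k$, every vector $v$ in slot $k$ and every fixed $z_k$, the function $\Delta_v^Nu(z_k,\cdot)$ is a polynomial of degree at most $d$ in $h_{-k}(z_{-k})$. Then $|u(z^*)|\le e^{C(N+d)}\varepsilon$, where $\varepsilon=\sup_{\mathcal Z_{\rm supp}}|u|$ and $C$ depends only on $\mathcal Z_{\rm supp}$ and $z^*$.*

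*Proof.* Choose $z^0\in\Omega$, and for each $k$ a point $z^{(k)}\in\Omega$ whose $k$th slot is $z_k^*$. By convexity there is $\delta>0$ such that $\Omega$ contains the closed $2\delta$-ball around every point of the segments $[z^0,z^{(k)}]$. Let $R$ be the diameter of $\mathcal Z_{\rm CPE}$, and let $L=\lceil R/\delta\rceil$ and $M=LN$. Put $v_k=(z_k^*-z_k^0)/M$ and define
$$z(i)=(z_k^0+i_kv_k)_{k\le K},\qquad U(i)=u(z(i)),\qquad i\in\{0,\dots,M\}^K.$$

*Initial values.* If all $i_k<N$, then $\|z(i)-z^0\|\le\delta$, so $|U(i)|\le\varepsilon$.

*Differences.* Fix $k$ and $i$. Let $q=z^0+\frac{i_k}M(z^{(k)}-z^0)$, so that $q_k=z(i)_k$. If $\|z_{-k}-q_{-k}\|\le\delta$, then all points $(q_k+jv_k,z_{-k})$ with $0\le j\le N$ lie in $\Omega$. Hence the polynomial representing $\Delta^N_{v_k}u(q_k,\cdot)$ is bounded by $2^N\varepsilon$ on the ball of radius $\delta/2$ around $h_{-k}(q_{-k})$. The point $h_{-k}(z(i)_{-k})$ is within $2R$ of the centre of this ball.

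By Chebyshev's inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^d$ for $|t|\ge1$. Applying this on a line through the centre gives
$$|\Delta_{v_k}^Nu(z(i))|\le B:=2^N(8R/\delta)^d\varepsilon.$$

*Propagation.* For any sequence $W$, the discrete Taylor formula reads
$$W(M)=\sum_{j<N}\binom Mj\Delta^jW(0)+\sum_{j=0}^{M-N}\binom{M-1-j}{N-1}\Delta^NW(j).$$
It implies $|W(M)|\le3^M\max_{j<N}|W(j)|+2^M\max_{j\le M-N}|\Delta^NW(j)|$.

Let $E_k$ be the maximum of $|U(i)|$ over those $i$ whose first $k$ entries equal $M$ and whose other entries are below $N$. Then $E_0\le\varepsilon\le B$ and $E_k\le3^ME_{k-1}+2^MB$. Therefore $|u(z^*)|=E_K\le(K+1)3^{KM}B$. ∎

**Proof of the upper bounds in Theorem 4.2.** Projecting onto a unit vector reduces both bounds to scalar outputs.

Let $n=n(V)<\infty$. Relabelling the model's slots preserves $\mathcal F_n$, so assume $\pi=\mathrm{id}$. Put $u=f-\hat f\circ h$ and take $v$ in slot $k$. The function $\Delta_v^nf$ is an integral of $\partial_v^nf$, which does not depend on $z_{-k}$. For fixed $z_k$, the function $\Delta_v^n(\hat f\circ h)$ is a combination of differences $\hat f(w_k,\cdot)-\hat f(w_k',\cdot)$, evaluated at $h_{-k}(z_{-k})$. All $n$th derivatives of such a difference vanish, since they are integrals of cross derivatives of order $n+1$. So Lemma B.3 applies with $N=n$ and $d=n-1$.

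Let $s=s(V)<\infty$ and $u=f-\hat f\in V$. For $v$ in slot $k$, all derivatives of $\Delta_v^{s+1}u$ of order $s+1$ in any single other slot vanish. Thus it is a polynomial of degree at most $(K-1)s$ in $z_{-k}$. Apply Lemma B.3 with $h=\mathrm{id}$, $N=s+1$ and $d=(K-1)s$. ∎

### B.3 Fixed Width

**Proof of Corollary 5.1.** Lemma B.1 also holds for $\mathcal N_H(\phi)$. By Lemma B.2, it suffices to find $k\ne l$ such that every $p(\ell(x))\,y_1$ with $\deg p\le H$ lies in the closure of $\mathcal N_H(\phi)$.

Since $\phi$ has infinite order, it has a non-zero derivative of type $He_k+e_l$ for some $k\ne l$. So there are a point $z^0$ and vectors $v,w$ in slots $k,l$ with $\partial_v^H\partial_w\phi(z^0)\ne0$. Put $g(t)=\partial_w\phi(z^0+tv)$. By Rolle's theorem, each of $g',\dots,g^{(H)}$ has finitely many zeros near $0$. After moving $z^0$ slightly along $v$, we may assume that none of them vanishes at $0$.

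Let $\Phi(t,t')=\phi(z^0+tv+t'w)$. For $i=1,\dots,H$, the function
$$\epsilon^{-1}\big[\Phi(i\delta\ell(x),\epsilon y_1)-\Phi(i\delta\ell(x),0)-\Phi(0,\epsilon y_1)+\Phi(0,0)\big]$$
is an additive function plus a multiple of one module, composed with a possibly singular slot-wise affine map. As $\epsilon\to0$, it tends to $(g(i\delta\ell(x))-g(0))\,y_1$. So every linear combination of these $H$ limits lies in the closure of $\mathcal N_H(\phi)$.

Write $p(\ell)=\sum_jp_j\ell^j$. The matrix $(i^j)_{i,j=1}^H$ is invertible, so we can solve
$$\sum_ic_i\,i^j=\frac{j!\,p_j}{\delta^jg^{(j)}(0)},\qquad j=1,\dots,H,$$
with $c_i=O(\delta^{-H})$. Taylor's formula gives $\sum_ic_i(g(i\delta\ell)-g(0))=p(\ell)-p_0+O(\delta)$, locally uniformly with all derivatives. Let $\delta\to0$ and add the additive term $p_0y_1$. ∎

## C Compositional Generalization Proofs

### C.1 Counterexamples

For $k\ne l$, choose smooth $\frac12$-Lipschitz bumps $\mu(x)$ and $\nu(y)$ that are positive at $x^*$ and $y^*$. Take their supports so small that $\mu(x)\nu(y)=0$ on $S_{kl}$.

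**Part 1.** If $n(V)=\infty$, then $k\to l$ for some pair. By Prop. 3.3, $V$ contains $\psi=\mu(x)y_1$. Let $h$ add $\nu(y)$ to $y_1$. Then $\psi\circ h-\psi=\mu\nu$, which vanishes on the support but not at $z^*$. Apply Lemma B.1 with $\hat\psi=\psi$.

**Part 2.** Suppose $k\to l$ and $l\to k$. Let $h$ add $\mu(x)$ to $x_1$ and $\nu(y)$ to $y_1$, and let $g=h^{-1}$. Put $\psi=x_1y_1$ and
$$\hat\psi(w)=g_{k,1}(w_k)\,w_{l,1}+w_{k,1}\,g_{l,1}(w_l)-w_{k,1}w_{l,1}.$$
Both lie in $V$ by Prop. 3.3, and $\hat\psi\circ h=\psi-\mu\nu$. Apply Lemma B.1.

**Part 3.** If $s(V)=\infty$, some pair has $te_k+te_l\in\Lambda$ for all $t$. Then $\mu(x)\nu(y)\in V$. Given any generator $f$ in $V$, form $\hat f$ by adding $\epsilon\mu\nu$ to one output. This model agrees with $f$ on the support, with $h=\mathrm{id}$, and differs from it at $z^*$. For small $\epsilon>0$ it is still an injective immersion on the compact set $\mathcal Z_{\rm CPE}$.

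### C.2 Positive Directions

The "if" direction of part 3 follows from Thm. 4.5, applied to $f=(z^\alpha)_{\alpha\in I}$. This generator is sufficiently nonlinear because the matrix $(D^\beta z^\alpha)_{\alpha,\beta\in I}$ is triangular with non-zero diagonal.

A class of finite order is one-sided, and all its generators have finite order. So the "if" direction of part 1 follows from that of part 2, which we now prove.

For a set $T$ of slots, let $D_T$ denote the array of derivatives that differentiate once in each slot of $T$. Let $\Omega_T$ be the projection of $\Omega$ onto these slots. We use the following fact.

$(*)$ *Let $G$ be a polynomial in the slots $T$, and let $\tilde h$ act on each slot by a diffeomorphism. If $D_T(G\circ\tilde h)$ vanishes on a non-empty open set, then $D_TG\equiv0$, and hence $D_T(G\circ\tilde h)\equiv0$. If every monomial of $G$ involves all slots of $T$, then $G=0$.*

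Indeed, $D_T(G\circ\tilde h)$ is $(D_TG)\circ\tilde h$ contracted with invertible Jacobians, and $\tilde h$ is an open map.

Let $V$ be one-sided and let $f$ have finite order. Suppose $u=f-\hat f\circ h$ vanishes on $\Omega$. We will use only the one-sidedness of the model's class, so we may relabel its slots and assume $\pi=\mathrm{id}$. We treat one output at a time.

Suppose $u\not\equiv0$ on $\Omega_{\rm CPE}$. Then $u$ is not constant, so there is a maximal non-empty $T$ with $D_Tu\not\equiv0$. By maximality, $D_Tu$ depends only on $z_T$. It vanishes on $\Omega_T$, so $|T|\ge2$. Fix the slots outside $T$ at arbitrary values.

**Step 1: Normal form.** Let $1_T=\sum_{l\in T}e_l$. At most one $k\in T$ has $te_k+1_T\in\Lambda$ for all $t$, since two such slots would violate one-sidedness. So for some $k\in T$, the array $D_T\hat f$ is a polynomial of bounded degree in $w_{T\setminus k}$.

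By the fundamental theorem of calculus in each slot, $\hat f$ differs from
$$\int_{[0,1]^T}D_T\hat f\big((t_lw_l)_{l\in T}\big)\big[(w_l)_{l\in T}\big]\,dt$$
by terms that each omit a slot of $T$. The integral is a finite sum $\sum_\beta q_\beta(w_k)\,w_{T\setminus k}^\beta$, in which every monomial involves all slots of $T\setminus k$. In the same way, $f$ differs from a polynomial $P$ by terms that omit a slot. Such terms are killed by $D_T$, also after composition with $h$. With $Q_\beta=q_\beta\circ h_k$, we get
$$D_Tu=D_T\Big[P(z_T)-\sum_\beta Q_\beta(z_k)\,h_{T\setminus k}(z_{T\setminus k})^\beta\Big].$$
Fix $N\ge2$ with $N>\deg P$.

**Step 2: The $Q_\beta$ are polynomials.** Let $\partial$ be a derivative of order $N$ in slot $k$. The array $D_{T\setminus k}\partial u$ consists of derivatives of $D_Tu$, so it vanishes on $\Omega_T$. For each $z_k\in\Omega_k$, the slice of $\Omega_T$ at $z_k$ is open and non-empty. Since $\partial P=0$, fact $(*)$ gives $\partial Q_\beta(z_k)=0$ for all $\beta$. So each $Q_\beta$ is a polynomial on $\Omega_k$.

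**Step 3: $D_Tu$ is a polynomial.** We now have $D_Tu=D_T[P-G\circ\tilde h]$, where $G$ is a polynomial, $\tilde h_k=\mathrm{id}$, and $\tilde h_l=h_l$ for $l\neq k$. Let $\partial$ be a derivative of order $N$ in any slot $l\in T$. For fixed $z_l\in\Omega_l$, the function $\partial(G\circ\tilde h)$ is a polynomial in $\tilde h_{T\setminus l}$. Its derivative $D_{T\setminus l}$ vanishes on the slice of $\Omega_T$ at $z_l$, hence everywhere by $(*)$.

Thus all derivatives of $D_Tu$ of order $N-1$ in any single slot vanish, and $D_Tu$ is a polynomial on $\prod_{l\in T}\Omega_l$. It vanishes on the open set $\Omega_T$, so it is zero. This contradicts the choice of $T$. ∎

## D Disentanglement Proofs

**Proof of Theorem 4.5.** Write $s=s(V)$. Call the minimal elements of $\mathbb N_0^K\setminus\Lambda$ *minimal types*. Since $Df=(D\hat f\circ h)\,Dh$ has full column rank, $h$ is a local diffeomorphism. Fix $z^0\in\Omega$, and let $g$ be the local inverse of $h$ near $w^0=h(z^0)$.

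**Step 1: The equations of $V$ transfer.** Let $\tau(\gamma)$ be a minimal type. By the chain rule,
$$D^\gamma(\phi\circ g)(h(z))=\sum_{1\le|\alpha|\le r}c_\alpha(z)\,D^\alpha\phi(z),$$
where the $c_\alpha$ do not depend on $\phi$. For $\phi\in V$, only terms with $\alpha\in I$ can be non-zero. For $\phi=f$, the left side is $D^\gamma\hat f=0$. Sufficient nonlinearity then gives $c_\alpha=0$ for all $\alpha\in I$. Every type outside $\Lambda$ dominates a minimal type, so near $w^0$,
$$D^\gamma(\phi\circ g)=0\qquad\text{for all }\phi\in V\text{ and }\tau(\gamma)\notin\Lambda.\tag{D.1}$$

**Step 2: $h$ does not mix slots.** Let $\xi$ be a linear function of slot $k$, and let $\theta=\xi\circ g_k$. The additive function $e^{t\xi(z_k)}$ lies in $V$. So for coordinates $i,j$ in different slots, (D.1) gives $\partial_i^{s+1}\partial_j^{s+1}e^{t\theta}=0$ for all $t$. After division by $e^{t\theta}$, this is a polynomial in $t$ whose coefficient of $t^{2s+2}$ is $(\partial_i\theta\,\partial_j\theta)^{s+1}$. Hence $\nabla\theta$ is supported in a single slot at each point.

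The row space of $Dg_k$ therefore lies in a union of $K$ subspaces, and so in one of them, say that of slot $\sigma(k)$. Since $Dg$ is invertible, $\sigma$ is a permutation that preserves slot dimensions. By continuity and connectedness, $\sigma$ is the same throughout $\Omega$. The slices of $\Omega$ are convex, so $h_{\sigma(k)}$ depends only on $z_k$. It defines a local diffeomorphism on $\Omega_k$, and this extends $h$ to $\Omega_{\rm CPE}$.

**Step 3: The permutation preserves $V$.** Let $\tau(\alpha)=a\in\Lambda$. By Prop. 3.3, $\phi=(z-z^0)^\alpha$ lies in $V$. The leading Taylor term of $\phi\circ g$ at $w^0$ is non-zero, and its type is $a$ permuted by $\sigma$. By (D.1), this type lies in $\Lambda$. As $\sigma$ has finite order, it preserves $\Lambda$, and hence $V$. We may therefore relabel the model's slots and assume $\sigma=\mathrm{id}$.

**Step 4: $h_k$ is affine if some minimal type $a$ has $a_k\ge2$.** Write $a_k=j+1$. Since $a-e_k\in\Lambda$, the class contains
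$$\phi=\xi(z_k)^i\prod_{l\ne k}(z_{l,1}-z^0_{l,1})^{a_l},\qquad 1\le i\le j.$$
In each slot $l\ne k$, differentiate $\phi\circ g$ at $w_l^0$ exactly $a_l$ times, in a direction along which $g_{l,1}$ has non-zero derivative. The result is a non-zero multiple of $\theta(w_k)^i$. By (D.1), all its derivatives of order $j+1$ vanish.

So $\theta$ and $\theta^j$ are both locally polynomials of degree at most $j$, which forces $\theta$ to be affine. Since $\xi$ and $z^0$ were arbitrary, $h_k$ is locally affine, and hence affine on $\Omega_k$.

**Step 5: Extrapolation.** Let $\tau(\gamma)=a$ be a minimal type. In each slot, either $a_k\le1$ or $h_k$ is affine. So the chain rule expresses $D^\gamma(\hat f\circ h)$ through derivatives of $\hat f$ of type $a$ alone, and these vanish. Consequently, every derivative of $u=f-\hat f\circ h$ with type outside $\Lambda$ vanishes on $\Omega_{\rm CPE}$.

Let $\partial$ be a derivative of order $s+1$ in slot $k$, and fix $z_k\in\Omega_k$. Then $\partial u(z_k,\cdot)$ is a polynomial, because its derivatives of order $s+1$ in each other slot vanish. It is zero on a non-empty open slice of $\Omega$, so it is zero. As this holds for every $k$, the function $u$ is a polynomial on $\Omega_{\rm CPE}$. It vanishes on $\Omega$, so $u=0$. Finally, $f$ is injective on $\Omega_{\rm CPE}$, so $h$ is injective there and is a slot-wise map.

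**Genericity.** Openness follows from compactness of $\mathcal Z_{\rm supp}$. For density, add $\sum_{\alpha\in I}b_\alpha z^\alpha$ to $f$, where the $b_\alpha$ are the columns of a matrix $B\in\mathbb R^{d_x\times|I|}$. The matrix $W(z)=(D^\beta f(z))_{\beta\in I}$ becomes $W(z)+B\,J(z)$, where $J(z)=(D^\beta z^\alpha)_{\alpha,\beta\in I}$ is invertible.

The rank-deficient $d_x\times|I|$ matrices form a finite union of manifolds of codimension at least $d_x-|I|+1>d_z$. A bad $B$ has the form $(X-W(z))J(z)^{-1}$ with $X$ rank-deficient and $z\in\mathbb R^{d_z}$. The bad matrices thus lie in smooth images of manifolds of dimension below $d_x|I|$, and form a null set. Small perturbations of a generator are again generators, which proves density. ∎

## E Extended Related Work and Discussion

**Techniques.** Obtaining monomials by differentiating with respect to weights goes back to Leshno et al. (1993) and Pinkus (1996), and its fixed-width form to Mhaskar (1996). Prop. 3.3 and Appx. B.3 adapt these arguments. Exponential error growth under polynomial extrapolation is classical; see Demanet and Townsend (2019) and Adcock et al. (2026) for extrapolation of analytic functions. What is new here is the effect of the learned reparametrization $h$. It changes the governing order from $s$ to $n$ and produces the exact counterexamples of Appx. C.1.

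**Other Necessary Conditions.** Uselis et al. (2026) derive geometric requirements on embeddings for compositional classification with trained read-outs. They do not study which decoder classes identify unseen observations.

**Role of Closedness.** The class $\bigcup_n\mathcal F_n$ has infinite order, yet all its generators are safe, by Thm. 4.3(1) applied to each $\mathcal F_n$. So closedness cannot be dropped from Thm. 4.3. Thm. 4.2 shows what happens instead: every class of infinite order, closed or not, has infinite amplification.

**Richer Concepts Do Not Help.** Append any additive outputs $\chi$ to a generator in Appx. C.1, and append $\chi\circ h^{-1}$ to the model. The error is unchanged. The failure therefore cannot be removed by making interactions within slots more complex.

**What Is Not Determined.** The constants $c$ and $C$ in Thm. 4.2 do not match, and we do not claim that the output dimension in Thm. 4.5 is minimal. Cor. 5.1 allows unbounded weights and does not address the implicit bias of training.
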